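# FIRST ORDER DOUBLE CONVERGENCE OF DISCRETE MIXED ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH AN EFFECTIVE HEAT TRANSFER COEFFICIENT, FOR ARBITRARY DIRICHLET PORTIONS OF A SMOOTH BOUNDARY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded smooth domain and let $\Gamma_1$ be any measurable portion of its boundary with positive measure. We study the distributed optimal control problem $(P)$ in which the temperature is prescribed on $\Gamma_1$ and the heat flux on the rest of the boundary. Tarzia approximated $(P)$ by linear finite elements of size $h$ with a constant heat transfer coefficient $\alpha$ on $\Gamma_1$, and obtained convergence as $(h,\alpha)\to(0,+\infty)$, without a rate. That convergence cannot be uniform with respect to $\Gamma_1$.

From one solution of the mixed problem, its torsion function, we construct a variable coefficient $\beta$ on the whole boundary, with $0\le\beta\le 1/h$. On quasi-uniform meshes, the corresponding discrete solution operator differs from that of the mixed problem by at most $Ch$ in the operator norm of $L^2(\Omega)$. The mesh need not resolve $\Gamma_1$, no regularity of the states is assumed, and $C$ depends on $\Gamma_1$ only through an upper bound for its torsional rigidity. For fluxes in $H^{1/2}(\partial\Omega)$, the optimal control, state, adjoint state and cost converge with order $h$. Conversely, every discrete problem with bounded rigidity and sufficiently small $h\beta$ lies within $Ch$ of a mixed problem. For $n\ge3$, no approximation with values in the finite element space has a better uniform order.

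## I. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $\Gamma_1\subset\Gamma$ be measurable, with $\operatorname{meas}(\Gamma_1)>0$, and put $\Gamma_2=\Gamma\setminus\Gamma_1$. We compare the problems

$$-\Delta u=g\ \text{ in }\Omega;\qquad u=b\ \text{ on }\Gamma_1;\qquad -\partial_\nu u=q\ \text{ on }\Gamma_2,\tag{1}$$

$$-\Delta u=g\ \text{ in }\Omega;\qquad -\partial_\nu u=\alpha(u-b)+q\ \text{ on }\Gamma.\tag{2}$$

Here $b$ is a constant and $q\in H^{1/2}(\Gamma)$. The heat transfer coefficient $\alpha$ is *admissible*, which means that $\alpha\in L^\infty(\Gamma)$, $\alpha\ge0$ and $\alpha\not\equiv0$. Given $M>0$ and $z_d\in H=L^2(\Omega)$, problem $(P)$ is to minimize

$$J(g)=\tfrac12\|u_g-z_d\|^2+\tfrac M2\|g\|^2,\qquad g\in H,\tag{3}$$

where $u_g$ is the weak solution of (1). We write $(\cdot,\cdot)$ for the product of $H$, and $\|\cdot\|$ for its norm and for the operator norm. We set

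$$V=H^1(\Omega),\quad V_0=\{v\in V: v=0\text{ a.e. on }\Gamma_1\},\quad a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\quad a_\alpha(u,v)=a(u,v)+\int_\Gamma\alpha uv .\tag{4}$$

Let $V_h\subset V$ be the space of linear finite elements on a quasi-uniform mesh, described in Section II. The mesh has no relation with $\Gamma_1$. Problem $(P_{h\alpha})$, with cost $J_{h\alpha}$, is obtained from (3) by taking as state the Galerkin solution of (2) in $V_h$.

For $f\in H$ we define $R_{\Gamma_1}f\in V_0$, $R_\alpha f\in V$ and $R_{h\alpha}f\in V_h$ by

$$a(R_{\Gamma_1}f,v)=(f,v),\qquad a_\alpha(R_\alpha f,v)=(f,v),\qquad a_\alpha(R_{h\alpha}f,v)=(f,v),\tag{5}$$

for all $v$ in $V_0$, $V$ and $V_h$ respectively. These operators are self-adjoint on $H$. For each of them, $R1$ is the *torsion function* and $\tau(R)=(R1,1)$ is the *torsional rigidity*. The trace and Poincaré inequalities give

$$\tau(R_{\Gamma_1})\le C(\Omega)/\operatorname{meas}(\Gamma_1).\tag{6}$$

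For a coefficient which is constant on $\Gamma_1$ and zero elsewhere, and with $q$ acting only on $\Gamma_2$, the limit $\alpha\to+\infty$ of the control problems was studied in [13]. Tarzia [24] obtained the double limit $(h,\alpha)\to(0,+\infty)$ on polygonal domains, treating $h\to0$ by means of $H^r$ regularity with $r>1$. This was extended to hemivariational inequalities in [2], for meshes that resolve the boundary portions.

We ask how fast the discrete problems can converge under the single hypothesis $\operatorname{meas}(\Gamma_1)>0$. With a constant coefficient there is no uniform convergence at all (Remark 1). We therefore define an *effective coefficient*. Let $w=R_{\Gamma_1}1$. For $\delta>0$, let $w^\delta\in V$ solve

$$a(w^\delta,v)+\frac1\delta\int_\Gamma(w^\delta-w)v=(1,v),\qquad\forall v\in V.\tag{7}$$

Let $\Pi_h:V\to V_h$ be the Ritz projection for the form $a$ which preserves mean values. We put $w_h=\Pi_hw^\delta$ and, on $\Gamma$,

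$$\alpha^\delta=\frac{w^\delta-w}{\delta\,w^\delta},\qquad\qquad \beta=\frac{w^\delta-w}{\delta\,w_h}.\tag{8}$$

These functions do not depend on $g,b,q,z_d$ or $M$.

**Theorem 1**

*Let $\tau_0>0$. There is $\varepsilon_0\in(0,1]$, depending only on $\Omega$, the mesh constants and $\tau_0$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $C,h_0>0$, depending only on these quantities and on $\varepsilon$, such that (i)–(iii) hold for $h\le h_0$.*

*(i) Let $\Gamma_1$ be any measurable set of positive measure with $\tau(R_{\Gamma_1})\le\tau_0$, and let $\delta=2h/\varepsilon$. Then $w_h>0$, the coefficient $\beta$ is admissible, $\beta\le\varepsilon/h$, and*

$$\|R_{\Gamma_1}-R_{h\beta}\|\le Ch,\qquad \Big\|R_{\Gamma_1}f-\frac{w}{w_h}R_{h\beta}f\Big\|_V\le Ch^{1/2}\|f\|,\quad\forall f\in H.\tag{9}$$

*(ii) In the situation of (i), let $(g,u,p)$ and $(g_h,u_h,p_h)$ be the optimal control, state and adjoint state of $(P)$ and of $(P_{h\beta})$. With $C'$ depending also on $M,b,q,z_d$,*

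$$\|g-g_h\|+\|u-u_h\|+\|p-p_h\|+|J(g)-J_{h\beta}(g_h)|\le C'h.\tag{10}$$

*(iii) For every admissible $\beta\le\varepsilon/h$ with $\tau(R_{h\beta})\le\tau_0$, there is a finite union $\Gamma_1$ of boundary balls such that $\|R_{\Gamma_1}-R_{h\beta}\|\le Ch$.*

*(iv) If $n\ge3$, there are $\tau_*,c>0$ such that, for every small $h$, some $\Gamma_1$ satisfies $\tau(R_{\Gamma_1})\le\tau_*$ and $\inf_{v\in V_h}\|R_{\Gamma_1}1-v\|\ge ch$.*

The classical rates for the boundary penalty method [1] require regular solutions. The expansion in $\alpha$ of Costabel and Dauge [6] concerns isolated junction points in the plane.

For arbitrary sets, the closest theory is that of relaxed Dirichlet problems [5, 7], with its boundary version [9]. In particular, Dal Maso and Garroni [8] showed that the torsion function governs convergence and provides a corrector. These results are qualitative. Operator estimates for alternating boundary conditions have been obtained under assumptions on the size and spacing of the pieces, see e.g. [3]. Sato [20] estimates errors by the torsional rigidity in supercritically perforated domains.

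In numerical analysis, multiscale methods treat complex geometries by changing the basis functions [11]. Here the space $V_h$ is unchanged, and $\Gamma_1$ enters only through one nonnegative boundary coefficient. We know of no earlier rate for such a scheme which is uniform over measurable sets $\Gamma_1$.

Several ideas in the proof have earlier sources. Division by the torsion function comes from [8]. Calibration of a coarse model on particular solutions appears in [10, 19]. Theorem 5 adapts the translation method of Savaré [21], Lemma 2 is a weighted estimate of classical type [4, Ch. 8], [22], and Lemma 9 is the construction of Cioranescu and Murat [5].

The main new step is that $w$ increases along inner normals up to a uniformly bounded error. As a consequence, the quotient of any solution by $w$ has weighted energy $O(t)$ in a boundary layer of width $t$, whatever the coefficient is.

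Section II introduces the discretization. Section III proves the estimates which are uniform in the coefficient. Sections IV and V treat the passages from $\Gamma_1$ to $\alpha^\delta$ and from $\alpha^\delta$ to $\beta$. Section VI contains the converse and the lower bound, and Section VII the control problems.

## II. Finite Element Discretization and Kernel Estimates

Let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform family of simplices of maximal diameter $h$ which cover $\overline\Omega$. We assume that each $T\cap\Omega$ contains a ball $B_T$ of radius $c_0h$. The *mesh constants* are $c_0$ and the constants of shape regularity and quasi-uniformity. The space $V_h$ consists of the restrictions to $\Omega$ of the continuous piecewise affine functions. Integrals are taken exactly over $\Omega$ and $\Gamma$. No discrete maximum principle is assumed.

Unless otherwise stated, $c$ and $C$ depend only on $\Omega$, the mesh constants and $\tau_0$, and $h$ is small. An affine function satisfies $\sup_T|v|\le Ch^{-n/2}\|v\|_{L^2(B_T)}$. We denote by $\pi_h$ the nodal interpolation operator, and by $I_h:V\to V_h$ a Clément operator based on the balls $B_T$. If $T^*$ is the part of $\Omega$ within distance $Ch$ of $T$, then

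$$\|v-I_hv\|_{L^2(T\cap\Omega)}+h\|\nabla(v-I_hv)\|_{L^2(T\cap\Omega)}\le Ch^j\|\nabla^jv\|_{L^2(T^*)},\qquad j=1,2.\tag{11}$$

Put $d(x)=\operatorname{dist}(x,\Gamma)$. Let $k(x)=|x|^{2-n}$ if $n\ge3$, and $k(x)=1+\log^+(1/|x|)$ if $n=2$. Let $N$ be the symmetric Neumann function of mean zero, and write $\bar v$ for the mean of $v$ over $\Omega$. If $a(v,\chi)=(f,\chi)+\int_\Gamma f_1\chi$ for all $\chi\in V$, then

$$v=\bar v+\int_\Omega N(\cdot,y)f(y)\,dy+\int_\Gamma N(\cdot,y)f_1(y)\,d\gamma(y).\tag{12}$$

We use the following classical bounds in smooth domains for $N$, the Dirichlet Green function $G$ and the Poisson kernel $P$:

$$c\,k(x-y)-C\le N(x,y)\le C\,k(x-y),\qquad|\nabla_x^i\nabla_y^jN(x,y)|\le C|x-y|^{2-n-i-j}\quad(1\le i+j\le3),\tag{13}$$

$$G(x,y)\le C\,d(y)|x-y|^{1-n},\qquad P(x,y)\ge c\,d(x)|x-y|^{-n}.\tag{14}$$

See [18] for the upper bounds in (13) and [14, 17] for (14). The lower bound for $N$ follows by integrating in time the Gaussian lower bound for the Neumann heat kernel [16].

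By (13) and $H^2$ regularity, $f\mapsto\nabla^2Nf$ is a Calderón–Zygmund operator on $\Omega$. Write $\|v\|_\varpi^2=\int_\Omega\varpi v^2$. For every Muckenhoupt weight $\varpi\in A_2$ we then have [23, Ch. V]

$$\|\nabla^2Nf\|_\varpi\le C\|f\|_\varpi,\tag{15}$$

where $C$ depends on $\varpi$ only through its $A_2$ constant.

For $y\in\Gamma$, let $N_h(\cdot,y)\in V_h$ have mean zero and satisfy $a(N_h(\cdot,y),\chi)=\chi(y)-\bar\chi$ for all $\chi\in V_h$.

**Lemma 2**

*Let $\kappa(r)=h^{1/2}r^{3/2-n}/(h+r)$. For $x\in\overline\Omega$, $y\in\Gamma$ and $r=|x-y|>0$, with gradients taken elementwise,*

$$|(N-N_h)(x,y)|\le Ch\,\kappa(r),\qquad|\nabla_x(N-N_h)(x,y)|\le Ch^{1/2}r^{1/2-n}.\tag{16}$$

**Proof.** Take a simplex $T\ni y$. Choose a smooth $\eta_y$, supported in the concentric half of $B_T$, such that $(\eta_y,\chi)=\chi(y)$ for affine $\chi$ and $|\nabla^j\eta_y|\le C_jh^{-n-j}$. The function $z=N\eta_y$ satisfies $\Pi_hz=N_h(\cdot,y)$ and $|\nabla^2z|\le C(h+|\cdot-y|)^{-n}$.

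The difference $N(\cdot,y)-z$ satisfies (16). Indeed, for $r\ge Ch$, Taylor's formula in the second variable bounds it by $Ch^2r^{-n}$ and its gradient by $Ch^2r^{-n-1}$. For $r\le Ch$, the bounds for the first derivatives of $N$ give $Ch^{1/2}r^{3/2-n}$ and $Cr^{1-n}$.

It remains to estimate $e=z-\Pi_hz$. For $L\ge1$ put

$$\varpi(\xi)=\Big(\frac{|\xi-y|+Lh}{|\xi-x|+Lh}\Big)^{n-1/2}.$$

This is a quotient of two $A_1$ weights. Hence $\varpi$ and $1/\varpi$ belong to $A_2$, uniformly in $x,y,h,L$. Also $|\nabla\varpi|\le C\varpi/(Lh)$.

Let $\psi=N(\varpi e)$. Since $\bar e=0$, (11) and (15) give

$$\|e\|_\varpi^2=a(e,\psi-I_h\psi)\le Ch\|\nabla e\|_\varpi\|e\|_\varpi .$$

Next let $\chi=I_hz-\Pi_hz$ and $v=\pi_h(\varpi\chi)$. On each simplex, $|\nabla v-\varpi\nabla\chi|\le C\varpi(Lh)^{-1}\sup|\chi|$. The identity $a(\chi,v)=a(I_hz-z,v)$ therefore yields

$$\|\nabla e\|_\varpi\le Ch\|\nabla^2z\|_\varpi+C(Lh)^{-1}\|e\|_\varpi .$$

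We fix $L$ large and combine the two inequalities with (15). This gives

$$\|e\|_\varpi\le Ch^2\|\eta_y\|_\varpi .\tag{17}$$

The weight is comparable to $(1+r/h)^{n-1/2}$ within distance $h$ of $x$, and to the reciprocal of this number within distance $h$ of $y$. So, for a simplex $T'\ni x$,

$$\|e\|_{L^2(B_{T'})}\le Ch^{2-n/2}(1+r/h)^{1/2-n}.$$

We replace $z$ on $T'\cap\Omega$ by an affine Taylor polynomial and use the inverse inequality. The result is $|e(x)|+h|\nabla e(x)|\le Ch^{3/2}(h+r)^{1/2-n}$, which implies (16). □

## III. Estimates Which Are Uniform in the Heat Transfer Coefficient

Fix a small $r_0>0$ and a smooth compactly supported vector field $X$ with $X=\nabla d$ on $\{x\in\overline\Omega:d\le2r_0\}$. For $0\le t\le r_0$, its flow $\Phi_t$ maps $\Omega$ onto $\{x\in\Omega:d>t\}$, and $D\Phi_t=I+O(t)$.

In this section $\alpha$ is admissible and $\tau(R_\alpha)\le\tau_0$. We write $w=R_\alpha1$ and $\sigma=\alpha w$, and we let $S$ be the harmonic extension of $\sigma$ to $\Omega$. By the maximum principle, $w$, $\sigma$ and $S$ are nonnegative. No constant below depends on $\|\alpha\|_\infty$.

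**Lemma 3**

*(i) We have $c\,(d+1/\|\alpha\|_\infty)\le w\le C$ and $\int_\Gamma\sigma=|\Omega|$. Moreover, $\int_\Gamma k(x-y)\sigma(y)\,d\gamma(y)\le C$ for $x\in\Omega$.*

*(ii) $|X\cdot\nabla w-S|\le C$ in $\Omega$.*

*(iii) $|\nabla w|+S\le Cw/d$ in $\Omega$.*

*(iv) $w\le w\circ\Phi_t+Ct\le C\,w\circ\Phi_t$ for $0\le t\le r_0$.*

**Proof.** (i) Testing with $1$ gives $\int_\Gamma\sigma=|\Omega|$. By (12),

$$w(x)=\frac{\tau(R_\alpha)}{|\Omega|}-\int_\Gamma N(x,y)\sigma(y)\,d\gamma(y).\tag{18}$$

Thus $w(x)+c\int_\Gamma k(x-y)\sigma(y)\,d\gamma\le C$ by (13). The function $w_D=R_\Gamma1$ satisfies $w_D\ge cd$ and $-\partial_\nu w_D\ge c$, by Hopf's lemma. Hence $w_D+c/\|\alpha\|_\infty$ is a subsolution, which proves the lower bound.

(ii) For a smooth function $s$ on $\Gamma$, put $v=-\int_\Gamma N(\cdot,y)s(y)\,d\gamma$. Let $\psi$ be $X\cdot\nabla v$ minus the harmonic extension of $s$. Then $\psi=0$ on $\Gamma$. Since $\Delta v$ is constant, $|\Delta\psi|\le C(|\nabla^2v|+|\nabla v|)$. Using (13), (14) and $d(z)\le|z-y|$ for $y\in\Gamma$, we get

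$$|\psi(x)|\le C\int_\Gamma|s(y)|\int_\Omega|x-z|^{1-n}|z-y|^{1-n}dz\,d\gamma(y)\le C\int_\Gamma k(x-y)|s(y)|\,d\gamma(y).$$

For fixed $x\in\Omega$, we let $s\to\sigma$ in $L^1(\Gamma)$ and use (i).

(iii) The function $w+|\cdot-x|^2/(2n)$ is positive and harmonic, so $|\nabla w(x)|\le n\,w(x)/d(x)$. The bound for $S$ follows from (ii) and $w\ge cd$.

(iv) By (ii), $X\cdot\nabla w\ge-C$. By (i), $w\circ\Phi_t\ge ct$. □

By (18), $w\in W^{1,p}(\Omega)$ for every $p<\infty$. Since $\inf w>0$, multiplication by $w$ is an isomorphism of $V$.

Until the end of Section V we take $f\in L^\infty(\Omega)$, which suffices by density. For a weight $\omega\ge0$ we define

$$|||\zeta|||_\omega^2=\int_\Omega\big(\omega^2|\nabla\zeta|^2+\omega\zeta^2\big),\qquad F_\omega(\zeta)=2(f,\omega\zeta)-|||\zeta|||_\omega^2 .\tag{19}$$

**Lemma 4**

*Let $u=R_\alpha f$ and $\varphi=u/w$. For every $\zeta\in V$,*

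$$a_\alpha(w\zeta,w\zeta)=|||\zeta|||_w^2,\qquad F_w(\zeta)=(R_\alpha f,f)-|||\zeta-\varphi|||_w^2,\tag{20}$$

$$\|S\zeta\|\le C\big(|||\zeta|||_w+\|\zeta\|\big).\tag{21}$$

*Moreover,*

$$\|\varphi\|^2+\int_\Omega w|\nabla\varphi|^2+|||\varphi|||_w^2+\|u\|_V^2\le C\|f\|^2,\tag{22}$$

$$w(x)\varphi(x)^2\le C\int_\Omega k(x-z)f(z)^2dz.\tag{23}$$

**Proof.** We have $|\nabla(w\zeta)|^2=w^2|\nabla\zeta|^2+\nabla w\cdot\nabla(w\zeta^2)$. For smooth $\zeta$, testing the equation of $w$ with $w\zeta^2$ gives the first identity in (20). It extends to $V$ by density, and the second identity follows by completing the square.

Since $\zeta\nabla w=\nabla(w\zeta)-w\nabla\zeta$, we get $\|\zeta\nabla w\|\le2|||\zeta|||_w$. Together with Lemma 3(ii), this gives (21).

By the maximum principle, $|\varphi|\le\|f\|_\infty$. We test the equation of $u$ with $2\varphi$ and that of $w$ with $\varphi^2$, and subtract:

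$$2\int_\Omega w|\nabla\varphi|^2+\int_\Omega\varphi^2+\int_\Gamma\sigma\varphi^2=2(f,\varphi).\tag{24}$$

With (20) and $w\le C$, this proves (22).

Finally, $R_\alpha((f-s)^2)\ge0$ for all real $s$, so $w\varphi^2\le U:=R_\alpha(f^2)$. We have $\bar U=(w,f^2)/|\Omega|$, $\alpha U\ge0$ and $\int_\Gamma\alpha U=\|f\|^2$. Hence (12) and (13) give (23). □

**Theorem 5**

*Let $0<t\le r_0$, and let $\omega$ satisfy*

$$w\le\omega\le w\circ\Phi_t+C_1t\quad\text{in }\Omega.\tag{25}$$

*Then, with $C$ depending also on $C_1$,*

$$F_\omega(\varphi\circ\Phi_t)\ge(R_\alpha f,f)+\int_{\{d<t\}}w^2|\nabla\varphi|^2-Ct\|f\|^2.\tag{26}$$

*In particular,*

$$\int_{\{d<t\}}w^2|\nabla\varphi|^2\le Ct\|f\|^2,\qquad\forall t>0.\tag{27}$$

**Proof.** Write $\varphi_t=\varphi\circ\Phi_t$. On $\{d>t\}$ we have $w\ge ct$, and so $(w+C_1t)^2\le w^2+Ctw$. A change of variables and (22) give

$$|||\varphi_t|||_\omega^2\le(1+Ct)\int_{\{d>t\}}\big((w^2+Ctw)|\nabla\varphi|^2+(w+C_1t)\varphi^2\big)\le|||\varphi|||_w^2-\int_{\{d<t\}}w^2|\nabla\varphi|^2+Ct\|f\|^2 .$$

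By (25), the number $\omega\varphi_t$ lies between $w\varphi_t$ and $u\circ\Phi_t+C_1t\varphi_t$. Therefore

$$|\omega\varphi_t-u|\le w|\varphi_t-\varphi|+|u\circ\Phi_t-u|+C_1t|\varphi_t|.$$

By Lemma 3(iv), the first term on the right is at most $C\int_0^t(w|\nabla\varphi|)\circ\Phi_s\,ds$. Thus (22) gives $\|\omega\varphi_t-u\|\le Ct\|f\|$. Since $F_w(\varphi)=(R_\alpha f,f)$, we obtain (26).

Lemma 3(iv) allows the choice $\omega=w$, and $F_w\le(R_\alpha f,f)$ by (20). This proves (27) for $t\le r_0$. For larger $t$ it follows from (22). □

## IV. Convergence of the Continuous Problems when $\delta\to0$

**Theorem 6**

*Let $\tau(R_{\Gamma_1})\le\tau_0$, $w=R_{\Gamma_1}1$ and $0<\delta\le\delta_0(\Omega,\tau_0)$. The coefficient $\alpha^\delta$ in (8) is admissible, and*

$$\alpha^\delta\le1/\delta,\qquad w^\delta=R_{\alpha^\delta}1,\qquad\tau(R_{\alpha^\delta})\le\tau_0+1,\qquad\|R_{\Gamma_1}-R_{\alpha^\delta}\|\le C\delta.\tag{28}$$

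*If $\varphi^\delta=R_{\alpha^\delta}f/w^\delta$, then every Lipschitz function $\zeta$ satisfies*

$$\|R_{\Gamma_1}f-w\zeta\|_V^2\le C\delta\|f\|^2+C|||\zeta-\varphi^\delta|||_{w^\delta}^2 .\tag{29}$$

**Proof.** *Step 1.* We first apply (7) and (8) to $w=R_\alpha1$, where $\alpha$ is admissible and $\tau(R_\alpha)\le\tau_0+\frac12$.

The function $v=w^\delta-w$ satisfies $a_{1/\delta}(v,\chi)=\int_\Gamma\sigma\chi$ for all $\chi\in V$. It is therefore harmonic and nonnegative, and $\sigma^\delta=v/\delta$ has integral $|\Omega|$ on $\Gamma$. Hence $\alpha^\delta$ is admissible. If $S^\delta$ is the harmonic extension of $\sigma^\delta=\alpha^\delta w^\delta$, then

$$0\le\alpha^\delta\le1/\delta,\qquad w^\delta=R_{\alpha^\delta}1\ge c\delta,\qquad w^\delta=w+\delta S^\delta\ge w .\tag{30}$$

Also $\int_\Omega S^\delta=-\int_\Gamma\sigma^\delta\partial_\nu w_D\le C$. So $\tau(R_{\alpha^\delta})\le\tau_0+1$ for small $\delta$, and Section III applies to both $\alpha$ and $\alpha^\delta$.

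Subtracting the two instances of Lemma 3(ii) gives $S^\delta\le S+\delta X\cdot\nabla S^\delta+C$. Since $S^\delta$ is positive and harmonic, $|\nabla S^\delta|\le nS^\delta/d$. Hence there is a constant $L_0$ such that

$$w^\delta\le w+2\delta S+C\delta\qquad\text{on }\{d\ge L_0\delta\}.$$

Let $t=L\delta\le r_0$ with $L\ge2L_0$. For $x\in\Omega$ put $y=\Phi_{t/2}(x)$. On the trajectory from $y$ to $\Phi_t(x)$ we have $d\ge t/2$. By Harnack's inequality, $S\ge cS(y)$ there, with $c$ independent of $L$. Fix $L$ such that $cL\ge4$. Lemma 3(ii) for $w$ and Lemma 3(iv) for $w^\delta$ give

$$w(\Phi_t(x))\ge w(y)+2\delta S(y)-Ct\ge w^\delta(y)-Ct\ge w^\delta(x)-Ct .$$

Thus $\omega=w^\delta$ satisfies (25). By (26), and by (20) for $\alpha^\delta$,

$$(R_{\alpha^\delta}f,f)\ge(R_\alpha f,f)-C\delta\|f\|^2 .\tag{31}$$

*Step 2.* Take $\alpha=A\,1_{\Gamma_1}$ and let $A\to+\infty$. The forms $a_\alpha$ increase to the restriction of $a$ to $V_0$, so $R_\alpha f\to R_{\Gamma_1}f$ in $V$. The solutions of (7) then converge in $V$. Since they are bounded below by $c\delta$, the coefficients $\alpha^\delta$ converge boundedly in $L^2(\Gamma)$.

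The functions $R_{\alpha^\delta}f$ are bounded by $C\|f\|_\infty$. Subtracting their equations shows that they also converge in $V$. Consequently (30), (31) and the bound for $\tau(R_{\alpha^\delta})$ hold with $R_{\Gamma_1}$ in place of $R_\alpha$.

*Step 3.* Now $w=R_{\Gamma_1}1$. For Lipschitz $\zeta$, both $w\zeta$ and $w\zeta^2$ belong to $V_0$. As in Lemma 4,

$$\|\nabla(R_{\Gamma_1}f-w\zeta)\|^2=(R_{\Gamma_1}f,f)-F_w(\zeta).$$

By (30), $F_w(\zeta)\ge F_{w^\delta}(\zeta)-2\delta(f,S^\delta\zeta)$. By (21), (22) and $w^\delta\ge c\delta$,

$$\|S^\delta\zeta\|\le C\|f\|+C\delta^{-1/2}|||\zeta-\varphi^\delta|||_{w^\delta}.$$

Using (20) for $\alpha^\delta$, we arrive at

$$\|\nabla(R_{\Gamma_1}f-w\zeta)\|^2\le(R_{\Gamma_1}f,f)-(R_{\alpha^\delta}f,f)+2|||\zeta-\varphi^\delta|||_{w^\delta}^2+C\delta\|f\|^2.\tag{32}$$

Letting $\zeta\to\varphi^\delta$ in $V$ gives $(R_{\alpha^\delta}f,f)\le(R_{\Gamma_1}f,f)+C\delta\|f\|^2$. With (31) and self-adjointness, this proves (28). In particular $\|R_{\Gamma_1}\|\le C$, that is, $\|v\|\le C\|\nabla v\|$ on $V_0$. Then (29) follows from (31) and (32). □

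## V. Convergence of the Discrete Problems when $h\to0$

We return to the notation of Section III. Thus $w=R_\alpha1$, $\sigma=\alpha w$, $\varphi=R_\alpha f/w$ and $\tau(R_\alpha)\le\tau_0$.

**Lemma 7**

*There are $\ell_0>0$ and $\vartheta\in(0,1)$ such that, if $\alpha\le1/\ell$ with $\ell\le\ell_0$, then for $x,y\in\overline\Omega$,*

$$|w(x)-w(y)|\le C\big(|x-y|/\ell\big)^\vartheta w(x)\qquad\text{if }|x-y|\le\ell,\tag{33}$$

$$\int_{\Gamma\cap B(x,r)}\sigma\le C\,r^{n-1}\frac{w(x)}{d(x)+\ell}\qquad\text{for all }r>0.\tag{34}$$

**Proof.** If $d(x)\ge4\ell$, then (33) follows from Lemma 3(iii). Otherwise we rescale by $\ell$ and flatten the boundary, so that the boundary coefficient becomes bounded. We write the boundary integral as the volume integral of a normal derivative, and reflect evenly.

Then $w$ is a positive weak solution of a uniformly elliptic equation with bounded coefficients and right-hand side $O(\ell^2)$. The Harnack and Hölder estimates [15, Theorems 8.17, 8.18, 8.24] give (33), because $w\ge c\ell$.

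For (34) we may assume $r\ge d(x)$. If $r\ge r_0$, it follows from Lemma 3(i). If $r\le\ell$, it follows from $\sigma\le w/\ell$ and (33).

In the remaining case, let $\xi\in\Gamma$ be nearest to $x$ and put $\xi_s=\Phi_s(\xi)$. By (14) and Lemma 3(iii),

$$\int_{\Gamma\cap B(\xi,2r)}\sigma\le Cr^{n-1}S(\xi_r)\le Cr^{n-2}w(\xi_r).$$

The function $w$ is superharmonic in $B(\xi_r,r)$, and it is at least $c\,w(\xi_r)$ on $B(\xi_r,r/2)$. Hopf's barrier gives $w(\xi_s)\ge c\,(s/r)\,w(\xi_r)$ for $s\le r$. We take $s=\max(d(x),\ell)$, for which $w(\xi_s)\le Cw(x)$ by (33). □

**Theorem 8**

*There are $\varepsilon_1\in(0,1]$ and $h_1>0$, depending only on $\Omega$, the mesh constants and $\tau_0$, with the following property. Let $h\le h_1$, $\alpha\le\varepsilon_1/h$ and $W=\Pi_hw$. Then $\frac12\le W/w\le2$. The coefficient $\beta=\sigma/W$ and the function $\varphi_h=R_{h\beta}f/W$ satisfy*

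$$\|R_\alpha-R_{h\beta}\|\le Ch,\qquad|||\varphi-\varphi_h|||_w^2\le Ch\|f\|^2.\tag{35}$$

**Proof.** Put $\ell=h/\varepsilon_1$, $e=w-W$ and

$$\eta=\frac h{d+\ell}\Big(\frac h{d+h}\Big)^{1/2},\qquad\text{so that}\qquad\eta\le\varepsilon_1,\quad\eta\le\Big(\frac h{d+h}\Big)^{3/2}.$$

The constants below are independent of $\varepsilon_1$, once $\varepsilon_1$ is small and $h\le\varepsilon_1\ell_0$.

*Step 1: the error of the torsion function.* By (18), $e=-\int_\Gamma(N-N_h)(\cdot,y)\sigma(y)\,d\gamma$. We integrate (16) against $\sigma$ by means of (34), noting that $|x-y|\ge d(x)$. This gives

$$|e(x)|\le Ch\int_\Gamma\kappa(|x-y|)\sigma(y)\,d\gamma\le C\eta(x)w(x),\qquad|\nabla e|\le C\frac w{d+\ell}\Big(\frac hd\Big)^{1/2}.\tag{36}$$

For small $\varepsilon_1$ we get $\frac12\le W/w\le2$.

Let $w_T$ and $\eta_T$ be the values of $w$ and $\eta$ at the centre of $B_T$. By (33) and (36), $W=w_T(1+O(\varepsilon_1^\vartheta))$ on $B_T$. Since $W$ is affine on $T$, the same holds on all of $T$. Also $w$ is comparable to $w_T$ on $T^*$. From (36), Lemma 3(iii) and the inverse inequality,

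$$|\nabla W|\le\frac{Cw}{d+h},\qquad h\int_{T\cap\Omega}|\nabla e|\le Ch^n\eta_Tw_T.\tag{37}$$

*Step 2: the discrete form.* Let $v\in V_h$, $\zeta=v/W$ and $Z=v^2/W$. Since $\beta W=\sigma$, Galerkin orthogonality gives

$$a_\beta(W,Z)=(1,Z)-a(e,Z)=(1,Z)-a(e,Z-\pi_hZ).$$

The pointwise identity used in Lemma 4 then yields

$$a_\beta(v,v)=|||\zeta|||_W^2-a(e,Z-\pi_hZ).$$

On each simplex $v$ and $W$ are affine. Hence $\nabla^2Z=2W\nabla\zeta\otimes\nabla\zeta$, and $W^2\nabla\zeta=W\nabla v-v\nabla W$ is affine. It follows that

$$\sup_T|\nabla(Z-\pi_hZ)|\le Ch\,w_T\sup_T|\nabla\zeta|^2\le Ch^{1-n}w_T\int_{B_T}|\nabla\zeta|^2 .$$

With (36) and (37) we obtain

$$\big|a_\beta(W\zeta,W\zeta)-|||\zeta|||_w^2\big|\le C[\zeta]^2,\qquad[\zeta]^2:=\int_\Omega\eta\,\big(w^2|\nabla\zeta|^2+w\zeta^2\big).\tag{38}$$

*Step 3: the perturbation terms.* We claim that

$$[\varphi]^2\le Ch\|f\|^2,\qquad\|e\varphi\|\le Ch\|f\|,\qquad\|e\xi\|\le Ch^{1/2}|||\xi|||_w\quad(\xi\in V).\tag{39}$$

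Summing (27) over the layers of width $2^jh$ gives

$$\int_\Omega\Big(\frac h{d+h}\Big)^{3/2}w^2|\nabla\varphi|^2\le Ch\|f\|^2.\tag{40}$$

The measure $d\mu=h^{-1}\eta\,dx$ on $\Omega$ satisfies $\mu(B(z,s))\le Cs^{n-1}$ for all $z$ and $s$. Hence $\int k(x-z)\,d\mu(x)\le C$. By (23), $\int\eta w\varphi^2\le Ch\|f\|^2$, which completes the proof of the first claim.

The same growth bound gives $\int\kappa(|x-y|)\,d\mu(x)\le C$, and we also have $\kappa(r)\le r^{1-n}$. Let $D=|z-y|$. Splitting the integral at $|x-z|=D/2$, we find

$$\int k(x-z)\kappa(|x-y|)\,d\mu(x)\le Ck(z-y)+CD^{1-n}\int_{B(z,D/2)}k(x-z)\,d\mu(x)\le Ck(z-y).$$

We now use both bounds for $|e|$ in (36), then (23), and finally Lemma 3(i):

$$\|e\varphi\|^2\le C\int_\Omega|e|\,\eta\,w\varphi^2\le Ch^2\int_\Omega f(z)^2\int_\Gamma k(z-y)\sigma(y)\,d\gamma(y)\,dz\le Ch^2\|f\|^2 .$$

For the third claim, the trace inequality on the level surfaces of $d$ and (20) give

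$$\|e\xi\|^2\le C\int_\Omega\eta(w\xi)^2\le Ch\|w\xi\|_V^2\le Ch|||\xi|||_w^2 .$$

*Step 4: approximation of $\varphi$.* Put $\psi=I_h\varphi$ and $\varphi_I=\pi_h(W\psi)/W$. By (37), on each simplex,

$$|\varphi_I-\psi|\le Ch|\nabla\psi|,\qquad|\nabla(\varphi_I-\psi)|\le C\frac h{d+h}|\nabla\psi| .$$

We apply (11) to $\nabla(\varphi-\psi)$ with $j=2$ when $T^*\subset\{d>h\}$, and we use $j=1$ in all other cases. This gives

$$|||\varphi-\varphi_I|||_w^2\le C\int_\Omega\Big(\frac h{d+h}\Big)^2w^2|\nabla\varphi|^2+Ch^2\int_{\{d>h\}}w^2|\nabla^2\varphi|^2+Ch^2\int_\Omega w|\nabla\varphi|^2 .$$

In $\Omega$ we have $w\Delta\varphi=\varphi-f-2\nabla w\cdot\nabla\varphi$. By Lemma 3(iii), $w$ is comparable to a constant on each ball $B(x,d(x)/2)$. Interior $H^2$ estimates on these balls give

$$\int_{\{d>h\}}w^2|\nabla^2\varphi|^2\le C\|\varphi-f\|^2+C\int_{\{d>h/2\}}d^{-2}w^2|\nabla\varphi|^2 .$$

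By (22) and (40), we conclude that

$$|||\varphi-\varphi_I|||_w^2\le Ch\|f\|^2.\tag{41}$$

*Step 5: comparison of the energies.* On the space $\{v/W:v\in V_h\}$ define

$$F^h(\zeta)=2(f,W\zeta)-a_\beta(W\zeta,W\zeta).$$

Its maximum is $(R_{h\beta}f,f)$, attained at $\varphi_h$. By (38) and (39),

$$|F^h(\zeta)-F_w(\zeta)|\le Ch\|f\|^2+C\varepsilon_1|||\zeta-\varphi|||_w^2+Ch^{1/2}\|f\|\,|||\zeta-\varphi|||_w .$$

For small $\varepsilon_1$, the right-hand side is at most $Ch\|f\|^2+\frac12|||\zeta-\varphi|||_w^2$. Hence (20) and (41) give

$$(R_\alpha f,f)-Ch\|f\|^2\le F^h(\varphi_I)\le(R_{h\beta}f,f)\le(R_\alpha f,f)-\tfrac12|||\varphi_h-\varphi|||_w^2+Ch\|f\|^2 .$$

This proves both estimates in (35). □

## VI. The Converse Approximation and the Optimality of the Order

The next lemma is the construction of [5] on the boundary, see also [9]. We include a proof for variable coefficients.

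**Lemma 9**

*For every admissible $\alpha$ there are finite unions $E_\rho$ of boundary balls such that $\|R_{E_\rho}-R_\alpha\|\to0$ as $\rho\to0$.*

**Proof.** In this proof the constants may depend on $\alpha$. Take a maximal $\rho$-separated set $\{y_j\}\subset\Gamma$ and a partition of $\Gamma$ into cells $\Sigma_j\subset B(y_j,\rho)$. Put $m_j=\int_{\Sigma_j}\alpha\le C\rho^{n-1}$, and discard the indices with $m_j=0$.

Consider the minimum of $a(p,p)$ over those $p\in V$ which equal $1$ on $\Gamma\cap B(y_j,s)$ and vanish outside $B(y_j,\rho/4)$. It is continuous in $s\in(0,\rho/16]$, it tends to $0$ with $s$, and it is at least $c\rho^{n-2}$ for $s=\rho/16$. For small $\rho$ we can therefore choose $s_j$ so that the minimum equals $m_j$. Let $p_j$ be the minimizer, and put

$$E_\rho=\bigcup_j\Gamma\cap B(y_j,s_j),\qquad v_\rho=1-\sum_jp_j .$$

Since $\|p_j\|^2\le C\rho^2m_j$, we have $v_\rho\rightharpoonup1$ in $V$. Local boundedness of subsolutions gives $p_j\le C\rho^{1/2}$ outside $B(y_j,\rho/8)$. For $0<t<1$, testing with $\min(p_j,t)-tp_j$ shows that the energy of $p_j$ on $\{p_j<t\}$ equals $tm_j$. Hence its energy outside $B(y_j,\rho/8)$ is at most $C\rho^{1/2}m_j$.

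Let $\theta_j$ vanish on $B(y_j,\rho/8)$ and equal $1$ outside $B(y_j,\rho/5)$, with $|\nabla\theta_j|\le C/\rho$. Let $z\in V$ vanish on $E_\rho$, and let $z_j$ be its mean on $\Omega\cap B(y_j,\rho)$. Testing the equation of $p_j$ with $(1-\theta_j)z$ and with $1-\theta_j-p_j$ gives

$$-a(p_j,z)=m_jz_j-a\big(p_j,\theta_j(z-z_j)\big).$$

We sum over $j$ and use the local Poincaré and trace inequalities:

$$\Big|a(v_\rho,z)-\int_\Gamma\alpha z\Big|\le C\rho^{1/4}\|\nabla z\|.\tag{42}$$

In particular $|\int_\Gamma\alpha z|\le C\|\nabla z\|$, so $\|z\|_V\le C\|\nabla z\|$ uniformly in $\rho$.

Let $f_\rho\rightharpoonup f$ in $H$. Along a subsequence, $u_\rho=R_{E_\rho}f_\rho\rightharpoonup u$ in $V$. Testing with $v_\rho\psi$, for smooth $\psi$, gives

$$\int_\Omega v_\rho\nabla u_\rho\cdot\nabla\psi+a(v_\rho,u_\rho\psi)-\int_\Omega u_\rho\nabla v_\rho\cdot\nabla\psi=(f_\rho,v_\rho\psi).$$

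By (42), the limit is $a_\alpha(u,\psi)=(f,\psi)$. Thus $R_{E_\rho}f_\rho\to R_\alpha f$ strongly in $H$. Since $R_\alpha$ is compact, this is convergence in norm. □

**Theorem 10**

*For every $\tau_0$ there is $\varepsilon_2>0$ with the following property. If $h$ is small, $\beta\le\varepsilon_2/h$ is admissible and $\tau(R_{h\beta})\le\tau_0$, then some finite union $\Gamma_1$ of boundary balls satisfies $\|R_{\Gamma_1}\|\le C$ and $\|R_{\Gamma_1}-R_{h\beta}\|\le Ch$.*

**Proof.** We may assume $\beta\le1/h$. By (11) and the trace inequality, $a_\beta(I_hv,I_hv)\le Ca_\beta(v,v)$ for $v\in V$. Hence

$$|(1,v)|\le|(1,I_hv)|+Ch\|\nabla v\|\le C\,a_\beta(v,v)^{1/2}.$$

So $\tau(R_\beta)\le\tau_1$, where $\tau_1$ depends only on $\Omega$, the mesh constants and $\tau_0$. Let $\varepsilon_1$ be given by Theorem 8 for the bound $2\tau_1$, and put $\varepsilon_2=\varepsilon_1/2$.

Let $\mathcal K=\{s\in C(\Gamma):\frac12\le s\le2\}$. For $s\in\mathcal K$, Theorem 8 applies to $\alpha=s\beta$. Writing $w_s=R_{s\beta}1$, we see that $s\mapsto(\Pi_hw_s/w_s)|_\Gamma$ maps $\mathcal K$ into itself.

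For fixed $h$, the map $s\mapsto w_s$ is continuous into $V$. By Lemmas 3 and 7, the functions $w_s$ are bounded away from zero and bounded in $C^\vartheta(\overline\Omega)$. Our map is therefore continuous and compact, and it has a fixed point $s$ by Schauder's theorem.

For $\alpha=s\beta$ we then have $\alpha w_s/\Pi_hw_s=\beta$. Theorem 8 gives $\|R_\alpha-R_{h\beta}\|\le Ch$, and (22) gives $\|R_\alpha\|\le C$. Lemma 9 completes the proof. □

**Theorem 11**

*Let $n\ge3$. There are $\tau_*,c>0$, depending only on $\Omega$ and the mesh constants, such that for every small $h$ some finite union $\Gamma_1$ of boundary balls satisfies*

$$\tau(R_{\Gamma_1})\le\tau_*,\qquad\inf_{v\in V_h}\|R_{\Gamma_1}1-v\|\ge ch.\tag{43}$$

**Proof.** Let $y_1,\dots,y_m$ be a maximal $\rho$-separated subset of $\Gamma$, with $\rho=h^{(n-2)/(n-1)}$. Then $m$ is comparable to $h^{2-n}$, and $\rho/h\to\infty$. Let $\theta\in(0,1)$, to be fixed below.

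Let $\sigma_j$ be the uniform density of mass $|\Omega|/m$ on $\Gamma\cap B(y_j,\theta h)$, and put

$$U_j=\int_\Gamma N(\cdot,y)\sigma_j(y)\,d\gamma,\qquad D_j'=\Omega\cap B(y_j,\theta h),\qquad D_j=\Omega\cap B(y_j,2h).$$

By (13), for small $h$,

$$|U_j|\le Ch^{n-2}(\theta h+|\cdot-y_j|)^{2-n}\ \text{ in }\Omega,\qquad U_j\ge c\,\theta^{2-n}\ \text{ on }D_j' .$$

Hence $\sum_j|U_j|\le A-1$ for a constant $A=A(\theta)$ independent of $h$. The function $w=A-\sum_jU_j\ge1$ equals $R_\alpha1$ for $\alpha=\sum_j\sigma_j/w$, and $\tau(R_\alpha)=A|\Omega|$.

The bounds for $U_j$ and the inverse inequality give

$$\|U_j\|_{L^2(D_j')}\ge c\,\theta^{2-n}(\theta h)^{n/2},\qquad\|U_j\|_{L^2(D_j)}\le C\theta^{3-n}h^{n/2},\qquad\|v\|_{L^2(D_j')}\le C\theta^{n/2}\|v\|_{L^2(D_j)}$$

for $v\in V_h$, with constants independent of $\theta$. By the triangle inequality,

$$(c-C\theta)\,\theta^{2-n}(\theta h)^{n/2}\le C\|U_j-v\|_{L^2(D_j)}.$$

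We fix $\theta$ small. Then $\|U_j-v\|_{L^2(D_j)}\ge ch^{n/2}$ for all $v\in V_h$.

Near $y_j$, the gradient of $\sum_{i\ne j}U_i$ is $O(|\log h|)$. So $w+U_j$ is constant on $D_j$ up to $O(h|\log h|)$. Since $V_h$ contains the constants and the sets $D_j$ are disjoint,

$$\|w-v\|^2\ge c\,mh^n\ge ch^2,\qquad\forall v\in V_h .$$

Finally, Lemma 9 provides $\Gamma_1$ with $\|R_{\Gamma_1}-R_\alpha\|\le h^2$. □

**Remark 1.** A constant coefficient $\alpha$ on $\Gamma_1$ gives no uniform convergence, for any choice of $\alpha=\alpha(h)<\infty$. Fix a small boundary ball $\Gamma_0$, so that $\tau(R_{\Gamma_0})>\tau(R_\Gamma)$. Form $\Gamma_1$ by adding to $\Gamma_0$ the boundary balls of radius $\theta\rho$ centred on a maximal $\rho$-separated set.

The added measure is $O(\theta^{n-1})$. For fixed $h$ and $\alpha$, the discrete operators of $\Gamma_0$ and $\Gamma_1$ are thus arbitrarily close when $\theta$ is small. On the other hand, $\int_\Gamma v^2\le C_\theta\,\rho\,a(v,v)$ for $v$ vanishing on $\Gamma_1$, so $\tau(R_{\Gamma_1})\to\tau(R_\Gamma)$ as $\rho\to0$. For one of the two sets, the error in operator norm is therefore at least a positive constant independent of $h$ and $\alpha$.

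## VII. Double Convergence of the Discrete Optimal Control Problems $(P_{h\beta})$ to $(P)$

**Theorem 12**

*Let $\beta\le1/h$ be admissible, and assume that $\|R_{\Gamma_1}\|\le C_0$ and $\|R_{\Gamma_1}-R_{h\beta}\|\le C_0h$. Then (10) holds, with $C'$ depending only on $\Omega$, the mesh constants, $C_0$, $M$, $b$, $q$ and $z_d$.*

**Proof.** Write $R=R_{\Gamma_1}$ and $R_h=R_{h\beta}$. Choose $Y\in H^2(\Omega)$ with $Y=0$ and $-\partial_\nu Y=q$ on $\Gamma$. Let $Y_h\in V_h$ be its projection for the form $a_\beta$. By Green's formula, the continuous and discrete states of a control $f$ are $u^0+Rf$ and $u_h^0+R_hf$, where

$$u^0=b+Y+R\Delta Y,\qquad u_h^0=b+Y_h+R_h\Delta Y .$$

By (11), the trace inequality and $\beta\le1/h$, we have $a_\beta(Y-I_hY,Y-I_hY)\le Ch^2\|Y\|_{H^2}^2$. The same bound holds for $Y_h-I_hY$. Since $\|v\|^2\le\|R_h\|\,a_\beta(v,v)$ on $V_h$, we get $\|Y-Y_h\|\le C'h$. Hence $\|u^0-u_h^0\|\le C'h$.

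The adjoint states are $p=R(u-z_d)$ and $p_h=R_h(u_h-z_d)$. The optimality conditions $p=-Mg$ and $p_h=-Mg_h$ read

$$(M+R^2)g=R(z_d-u^0),\qquad(M+R_h^2)g_h=R_h(z_d-u_h^0).$$

Both operators on the left have inverses of norm at most $1/M$. Subtraction gives $\|g-g_h\|\le C'h$, and the remaining bounds in (10) follow. □

**Proof of Theorem 1.** Let $\varepsilon_0$ be the smaller of the number $\varepsilon_1$ of Theorem 8 for the bound $\tau_0+1$ and the number $\varepsilon_2$ of Theorem 10.

With $\delta=2h/\varepsilon$, Theorem 6 gives $\alpha^\delta\le\varepsilon/(2h)$. So Theorem 8 applies to $\alpha^\delta$, with $W=w_h$. Its coefficient $\sigma^\delta/w_h$ is the function $\beta$ in (8), and $\beta\le2\alpha^\delta\le\varepsilon/h$. The first estimate in (9) follows from (28) and (35). The second follows from (35) and from (29) with $\zeta=R_{h\beta}f/w_h$. This proves (i).

Parts (ii), (iii) and (iv) follow from Theorems 12, 10 and 11 respectively. □

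**Remark 2.** For $n\ge3$ the uniform order in (10) is also optimal. Take $\Gamma_1$ from Theorem 11, $w=R_{\Gamma_1}1$, $q=0$ and $z_d=b+R_{\Gamma_1}w+M$. These data are bounded independently of $h$, and the optimal control is $g=w$. For every admissible coefficient, $g_h=-p_h/M$ lies in $V_h$. Hence $\|g-g_h\|\ge ch$.

**Remark 3.** Let $\lambda_j$ and $\lambda_{jh}$ be the eigenvalues of the mixed problem and of the discrete problem with coefficient $\beta$. By (9) and the min-max principle, $|\lambda_j^{-1}-\lambda_{jh}^{-1}|\le Ch$ for all $j\le\dim V_h$.

## Conclusions

On a smooth domain, every mixed problem of bounded torsional rigidity is within $O(h)$, in operator norm, of a linear finite element problem with a nonnegative heat transfer coefficient of size at most $\varepsilon/h$. The converse also holds. The estimate is uniform over measurable Dirichlet portions and passes to the distributed optimal control problem. For $n\ge3$ its order cannot be improved on classes with a sufficiently large rigidity bound.

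The coefficient requires the torsion function of the mixed problem, after which it serves for all data. We have not treated polyhedral domains, numerical quadrature, or the optimality of the order for $n=2$.
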